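\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1.15in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Derivative-Free Gauss-Newton Method with Subquadratic Storage
for Nearly Linear Square Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-based derivative-free solvers for $n$ equations in $n$ unknowns usually
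keep an approximate Jacobian, and so store about $n^2$ numbers. We show that
much less storage suffices, even under almost constant worst-case errors,
provided the errors are a fixed function of the evaluation point. Let the
residual be any function, possibly discontinuous, within relative distance
$\sigma\leq c/\log^2n$ of an unknown affine map of bounded condition number.
Our randomized method, CM-GN, finds the zero of that map to accuracy $\epsilon$
with $n^{\bigO(1)}\log(1/\epsilon)$ expected evaluations. It stores
$\widetilde{\bigO}(n+\sigma n^{3/2})+\bigO(n\log(1/\epsilon))$ bits. The method
repeatedly replaces its model by a short list of points, and recovers products
with the model by evaluating the residual near them. The polynomial in the
evaluation bound has a large degree, so the contribution is theoretical.
\end{abstract}

\section{Introduction}
Derivative-free methods are often applied to simulations whose output has a
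smooth trend but is rough at small scales. The roughness may come from adaptive
meshes or truncated inner iterations. It is then deterministic \cite{MW}: it
need not average out, and repeating an evaluation repeats the error. For
least-squares problems, Cartis and Roberts \cite{CR} showed that linear
interpolation models of the residuals give an effective solver, DFO-GN. Using
linear rather than quadratic models reduced the storage for $m$ residuals from
$\bigO(mn^2)$ to $\bigO(mn)$, with only a small loss on their noisy test problems.

We ask whether a solver can go below the storage of one Jacobian and remain
robust to errors. The difficulty is already present for a square system with an
orthogonal linear trend and relative errors of size $\sigma$. A Jacobian
estimated by differences can then be wrong by $\sigma\sqrt n$ in the spectral
norm. Once $\sigma\gg n^{-1/2}$, its Gauss-Newton step may be useless. Secant
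corrections repair the model, but their number can be of order $\sigma^2n$, and
each depends on all the earlier ones. Keeping them takes of order $\sigma^2n^2$
numbers. Recomputing them by direct recursion takes time exponential in their
number.

{\bf Summary of contributions.}
We give a method, CM-GN (Compressed-Model Gauss-Newton), for square systems
whose residual is a fixed function close to an affine map. Suppose that the
condition number is bounded and $\sigma\leq c/\log^2n$. Then CM-GN uses
polynomially many evaluations in expectation, and stores only
$\widetilde{\bigO}(1+\sigma\sqrt n)$ vectors, where $\widetilde{\bigO}$ hides
powers of $\log n$. This is the square root of the number of corrections above.
We count storage in bits, so the saving does not come from packing information
into long numbers. Theorem~\ref{thm_main} gives the full statement, including
the dependence on the condition number. We know of no earlier method that
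combines polynomially many evaluations with $n^{2-\Omega(1)}$ storage at
worst-case error levels $\sigma=n^{-o(1)}$.

{\bf Relevant existing literature.}
Random subspace Gauss-Newton methods \cite{CR2} and adjoint-free random descent
\cite{LST} have low storage, but their analyses do not cover arbitrary
evaluation errors of the size considered here. The effect of bounded errors on
differences and on Gaussian smoothing \cite{NS} is studied in \cite{BCCS}. Our
corrections are a variant of Broyden's update \cite{Broyden}, and we measure
their progress in the Frobenius norm, as in \cite{BDM}. Without the transpose,
$\Omega(n)$ evaluations are necessary even for an exactly evaluated orthogonal
system \cite{DEM}.

Trade-offs between storage and evaluations have been studied mainly for convex
optimization and feasibility, where most results are lower bounds
\cite{MSSV,Blanchard,MNS}. We use the storage model of those papers. On the
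positive side, recursive cutting-plane methods \cite{BZJ} reduce storage by a
factor $p$, with an evaluation bound exponential in $p$. For our different
problem class, storage falls by a power of $n$ while the cost stays polynomial.

{\bf Further details of contributions.}
One stored point gives access to a whole $n\times n$ matrix, namely the Jacobian
of the smoothed residual at that point. Each such matrix may be inaccurate.
However, for any prescribed matrix direction, we can sample points whose
Jacobians are accurate on average in that direction. This lets us trade a model
for a short convex combination of smoothed Jacobians while keeping almost all
the progress it represents. The quantity that survives the trade is the squared
Frobenius error plus a nuclear-norm penalty. The number of sequential steps,
unlike the storage, cannot be reduced by much (Proposition~\ref{prop_rounds}).

The proof combines several known tools: Gaussian integration by parts
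\cite{Stein}, sparse convex approximation in the manner of Frank--Wolfe
\cite{FW} and Maurey \cite{Pisier}, the oracle inequality argument for singular
value thresholding \cite{KLT}, and hierarchical rebuilding \cite{BS}. The idea
that Gaussian queries make a fixed approximate oracle reveal hidden linear
structure appears, for linear sketches, in Hardt and Woodruff \cite{HW}.

{\bf Structure of paper.}
Section~\ref{sec_algo} describes CM-GN, and Section~\ref{sec_conv} proves its
convergence and complexity. Section~\ref{sec_impl} shows how its matrix
operations are carried out within the storage bound. Section~\ref{sec_end}
lists open questions.

\section{CM-GN Algorithm}\label{sec_algo}
We can evaluate a function $r:\R^n\to\R^n$, and we seek the zero of its linear
trend. We write $\|\cdot\|$ for the Euclidean and spectral norms,
$\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the sum of singular
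values. Also, $\ip XY=\operatorname{tr}(X^\top Y)$ and $|X|=(X^\top X)^{1/2}$.
Logarithms are natural and $n\geq2$.

\begin{assumption}\label{ass}
The numbers $\kappa\in[1,n]$, $\sigma\geq0$ and $\epsilon\in(0,1/2]$ are known.
There are an unknown matrix $A\in\R^{n\times n}$ with singular values in
$[1,\kappa]$, and an unknown point $x^*$ with $\|Ax^*\|\leq1$, such that
\[
 \|r(x)-A(x-x^*)\|\leq\sigma\max(\|x-x^*\|,\epsilon)
 \qquad\text{whenever }\|x-x^*\|\leq6.
\]
\end{assumption}

No continuity of $r$ is required. The \emph{storage} of a method is the largest
number of bits that it carries from one evaluation to the next. As in
\cite{Blanchard}, calculations between evaluations are not charged, and fresh
random numbers are available. A random number that is used again must be stored.

We use the parameters
\begin{equation}\label{eq_par1}
 B=\lceil\kappa+\log n\rceil,\qquad
 d=\Big\lceil\frac{\log n}{\log B}\Big\rceil,\qquad
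 \tau=\frac1{1100Bd},
\end{equation}
and we suppose that $\sigma\leq c/(B\log n)$ for a small absolute constant $c>0$.
Note that $n\leq B^d\leq Bn=n^{\bigO(1)}$.

\subsection{Linear Residual Models}
The method works in stages. A stage starts from a point $x_c$ and a radius
$\Delta\in(\epsilon,1]$ with $\|A(x_c-x^*)\|\leq\Delta$, and halves this bound.
Put $b=A(x^*-x_c)/\Delta$, so $\|b\|\leq1$. Let $[x]$ denote rounding to a fixed
dyadic grid with $\bigO(\log n)$ binary places, fine enough that
$\kappa\|[x]-x\|\leq cn^{-2}$. Define
\[
 \phi(x)=r(x_c+\Delta[x])/\Delta\qquad\text{for }\|x\|\leq4.
\]
For the analysis only, set $\phi(x)=Ax-b$ when $\|x\|>4$. Then $\phi$ is
measurable, and Assumption~\ref{ass} gives
\begin{equation}\label{eq_phi}
 \phi(x)=Ax-b+\psi(x),\qquad
 \|\psi(x)\|\leq\delta:=6\sigma+cn^{-2}\leq\tau\quad\text{for all }x,
\end{equation}
provided $c$ is small enough. The stage \emph{succeeds} when it finds $x$ with
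$\|x\|\leq4$ and $\|\phi(x)\|\leq1/4$. In that case
$\|A[x]-b\|\leq1/4+6\sigma\leq1/2$, so $x_c+\Delta[x]$ is a valid centre for
the radius $\Delta/2$.

With $z\sim\mathcal N(0,I)$, the \emph{smoothed Jacobian} at $s\in\R^n$ is
\begin{equation}\label{eq_J}
 J(s)=\nabla_s\,\E\,\phi(s+z/\sqrt n)
     =\sqrt n\,\E\big[\phi(s+z/\sqrt n)z^\top\big].
\end{equation}
We never store this matrix. We store $s$, and estimate products with $J(s)$ and
$J(s)^\top$ by sampling. The remaining parameters are
\begin{equation}\label{eq_par2}
\begin{gathered}
 \nu=\max(1,\delta\sqrt n),\qquad K=\kappa+2,\qquad w=\frac{\tau}{\sqrt{8\log n}},\\
 \beta=\frac{10K}{w},\qquad k=\lceil9\beta\nu\log^4n\rceil.
\end{gathered}
\end{equation}The numbers $d$, $1/\tau$, $1/w$, $\beta$ and $k/\nu$ are all $B^{\bigO(1)}$.
Until the proof of Theorem~\ref{thm_main}, we take $n$ larger than an absolute
constant.

\subsection{Gauss-Newton Framework}\label{sec_corr}
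Let $N$ be an approximation to $A$. One \emph{correction} of $N$ consists of the
following steps.
\begin{enumerate}
\item Find a unit vector $(v,\theta)\in\R^{n+1}$ with
 $\|Nv+\theta\phi(0)\|\leq\tau$. One exists because $[N\ \ \phi(0)]$ has more
 columns than rows.
\item If $|\theta|\geq1/3$, then $v/\theta$ is an approximate Gauss-Newton step
 of length at most $3$. If also $\|\phi(v/\theta)\|\leq1/4$, end the whole
 stage with success.
\item Otherwise put $e=\phi(v)-\phi(0)-Nv$ and $u=e/\|e\|$, and replace $N$ by
 $N+uv^\top/50$.
\end{enumerate}
The vectors $u$ and $v$ are stored with error $n^{-2}$ and norm at most $1$.
We measure progress as follows.

\begin{definition}\label{def_imp}
For $\gamma,g\geq0$, a matrix $N$ is a \emph{$(\gamma,g)$-improvement} of $M$ if
\[
 \tfrac12\|N-A\|_F^2+\gamma\|N-M\|_*\leq\tfrac12\|M-A\|_F^2-g.
\]
\end{definition}

The property is preserved if $\gamma$ is decreased. By the triangle inequality,
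a $(\gamma,g)$-improvement followed by a $(\gamma,g')$-improvement is a
$(\gamma,g+g')$-improvement.

\subsection{Storage Considerations}
We apply an odd scalar function to a matrix by applying it to the singular
values. Let $\operatorname{clip}_a(t)=\max(-a,\min(t,a))$. For
$\lambda\in[\tau,1/50]$ and $\xi\sim\mathcal N(0,1)$, define
\[
 T=\operatorname{clip}_{\kappa+1},\qquad
 C_\lambda(t)=\E\operatorname{clip}_\lambda(t+w\xi),\qquad
 S_\lambda(t)=t-C_\lambda(t).
\]
The map $T$ is the Frobenius projection onto $\{Z:\|Z\|\leq\kappa+1\}$, a convex
set containing $A$. If $H=L-T(L)$, then $\ip{T(L)}H=(\kappa+1)\|H\|_*$ and
$\ip AH\leq\kappa\|H\|_*$. Hence
\begin{equation}\label{eq_H}
 \ip{L-A}{H}\geq\|H\|_F^2+\|H\|_*.
\end{equation}

A \emph{model of depth $0$} is a matrix $T(L)$, where $L$ is a convex
combination of smoothed Jacobians at points of norm at most $2$. A \emph{model
of depth $j+1$} is a matrix
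\begin{equation}\label{eq_model}
 M+S_\lambda(Z-M)=Z-C_\lambda(Z-M),
\end{equation}
where $Z$ has depth $0$ and $M$ has depth $j$. Thus it moves $M$ towards $Z$
essentially only in the directions where they differ by more than $\lambda$.
Every model has norm at most $K$, because $|C_\lambda|\leq\lambda$. To record
\eqref{eq_model} we need the points and weights defining $Z$, the index of
$\lambda$, and a reference to $M$.

\begin{lemma}\label{lem_shrink}
Let $\lambda\in[\tau,1/50]$ and $D,D'\in\R^{n\times n}$.
\begin{enumerate}
\item[(a)] $S_\lambda$ is the gradient of a convex function $\Psi_\lambda$ with
 $0\leq\Psi_\lambda(D)\leq\ip D{S_\lambda(D)}$. It is $1$-Lipschitz in the
 Frobenius norm.
\item[(b)] $\ip{C_\lambda(D)}{S_\lambda(D)}\geq(\lambda-\tau)\|S_\lambda(D)\|_*-1$.
\item[(c)] $\|S_\lambda(D)-S_\lambda(D')\|_*\leq\|D-D'\|_*/w$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app_shrink}.
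\end{proof}

\subsection{Full Algorithm Specification}
A stage of CM-GN is the call $\textsc{Improve}_d(T(J(0)))$ of
Algorithm~\ref{alg_main}. Explicit corrections are made in batches of $2500k$.
Algorithm~\ref{alg_comp} then replaces an improved matrix $N$ by a model of the
form \eqref{eq_model}, so that $N$ can be discarded. Although its
line~\ref{ln_point} mentions $A$, it can be carried out without knowing $A$
(Section~\ref{sec_other}).

\begin{algorithm}[ht]
\caption{$\textsc{Improve}_j(M)$.}\label{alg_main}
\begin{algorithmic}[1]
\If{$j=0$}
 \State Apply $2500k$ corrections, starting from $N=M$, and \textbf{return} $T(N)$.
\EndIf
\State Set $M_0=M$ and $\gamma_{j-1}=1/50-11\tau B(j-1)$.
\For{$i=1,\ldots,B$}
 \State Set $N=\textsc{Improve}_{j-1}(M_{i-1})$.
 \State Set $M_i=\textsc{Compress}(M,N,\gamma_{j-1}-11\tau(i-1))$.
 \State Discard the record of $N$, and that of $M_{i-1}$ if $i>1$.
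\EndFor
\State \textbf{return} $M_B$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\textsc{Compress}(M,N,\gamma)$.}\label{alg_comp}
\begin{algorithmic}[1]
\State Set $\lambda=\gamma-5\tau$, $R=N-M$ and $L=J(0)$.
\Loop
 \State Define $Z=T(L)$, $H=L-Z$, $X=S_\lambda(L-M)$ and $G=X-R+\beta H$.
 \State Choose $\rho\in[h,2h]$, where
  $h=\|X\|_*+\|R\|_*+\beta(\|H\|_*+\|H\|_F^2)+k$.
 \State Find $s$ with $\|s\|\leq2$ and $\ip{J(s)-A}{G}\leq3\tau\rho/2$.\label{ln_point}
 \State Estimate $\ip{L-J(s)}{G}$ with error at most $\tau\rho/4$.
 \State If the estimate is at most $3\tau\rho/4$, \textbf{return} $M+S_\lambda(Z-M)$.
 \State Choose a power of two $\mu\in[\bar\mu/2,\bar\mu]$, where
  $\bar\mu=\tau\rho/(16\beta\nu^2)$.
 \State Replace $L$ by $(1-\mu)L+\mu J(s)$, by storing $s$ and $\mu$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\section{Convergence and complexity results}\label{sec_conv}
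We first show that suitable points $s$ can be sampled. We then analyse one
compression, and deduce that every stage succeeds.

\subsection{Smoothed Jacobians are Accurate in a Chosen Direction}

\begin{lemma}\label{lem_J}
For all $s,s'\in\R^n$ we have $\|J(s)-A\|_F\leq\nu$ and
$\|J(s)-J(s')\|_F\leq n^2\|s-s'\|$.
\end{lemma}
\begin{proof}
We have $J(s)-A=\sqrt n\,\E[\psi(s+z/\sqrt n)z^\top]$. The coordinates of $z$
are orthonormal in $L^2$, so Bessel's inequality bounds the Frobenius norm by
$\delta\sqrt n$. The derivative of $J$ along a unit vector $e$ is
$n\,\E[\psi(s+z/\sqrt n)(\ip ze z-e)^\top]$. Its Frobenius norm is at most
$n\delta\sqrt{n+1}\leq n^2$.
\end{proof}

The error in a single $J(s)$ may be as large as $\nu$ even in the spectral
norm. The next lemma removes this factor from one linear measurement of it.

\begin{lemma}\label{lem_sample}
Suppose $\rho>0$, $\|G\|_*\leq\rho$ and $\|G\|\leq\rho/\log^2n$. Let
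$s\sim\mathcal N(0,|G|/\rho)$. Then, with probability at least $\tau/(16\nu)$,
\[
 \|s\|\leq3/2\qquad\text{and}\qquad\ip{J(s)-A}{G}\leq5\tau\rho/4.
\]
\end{lemma}
\begin{proof}
Write $G=\rho UV^2$, with $U$ orthogonal and $V=(|G|/\rho)^{1/2}$. Then $s=Vz$
for a standard Gaussian $z$, and $\E\|s\|^2\leq1$. Let $\bar\psi$ be the
convolution of $\psi$ with $\mathcal N(0,I/n)$. It is smooth,
$\|\bar\psi\|\leq\delta$, and $\nabla\bar\psi=J-A$. Gaussian integration by parts
gives $\E[\nabla\bar\psi(Vz)V]=\E[\bar\psi(Vz)z^\top]$. So
$Y=\ip{J(s)-A}G/\rho$ satisfies
\[
 \E Y=\E\ip{\nabla\bar\psi(Vz)V}{UV}=\E\ip{\bar\psi(s)}{Us}\leq\delta\leq\tau.
\]
Also $|Y|\leq\nu$ by Lemma~\ref{lem_J}. Markov's inequality for $Y+\nu$ yields
\[
 \Pr(Y\leq5\tau/4)\geq1-\frac{\nu+\tau}{\nu+5\tau/4}\geq\frac{\tau}{8\nu}.
\]
The function $z\mapsto\|Vz\|$ has mean at most $1$ and Lipschitz constant at most
$1/\log n$. Gaussian concentration gives $\Pr(\|s\|>3/2)\leq\exp(-\log^2n/8)$.
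For large $n$ this is at most $\tau/(16\nu)$, since $\nu/\tau\leq n^{\bigO(1)}$.
\end{proof}

\subsection{Compression Preserves Progress}
The compressed matrix need not be close to $N$. We show instead that it is
almost as good an improvement of $M$.

\begin{lemma}\label{lem_comp}
Let $\gamma\in[1/100,1/50]$ and $g\geq k/4$. Suppose $\|M\|,\|N\|\leq K$,
$\|M-A\|_F\leq\nu$, and $N$ is a $(\gamma,g)$-improvement of $M$. Then
Algorithm~\ref{alg_comp} has the following properties.
\begin{enumerate}
\item[(a)] At each iteration, $G$ and $\rho$ satisfy the hypotheses of
 Lemma~\ref{lem_sample}.
\item[(b)] It stops after at most $B^{\bigO(1)}\nu$ iterations.
\item[(c)] Its output is a $(\gamma-11\tau,\,g-k/4)$-improvement of $M$.
\end{enumerate}
\end{lemma}
\begin{proof}
We omit the subscript $\lambda$. Put $X'=S(Z-M)$ and $\eta=\|H\|_*+\|H\|_F^2$.
The matrices $L$, $M$ and $N$ lie within Frobenius distance $\nu$ of $A$. Hence
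\begin{equation}\label{eq_bounds}
 \|X\|_F,\|R\|_F\leq2\nu,\quad\|H\|_F\leq\nu,\quad\|G\|_F\leq2\beta\nu,\quad
 \|R\|,\|X'\|\leq2K.
\end{equation}

(a) Clearly $\|G\|_*\leq h\leq\rho$. Since $\|X\|\leq\|L-M\|\leq2K+\|H\|$ and
$h\geq k\geq\beta\geq4K$,
\[
 \|G\|\leq4K+2\beta\|H\|_F\leq3\sqrt{\beta h}\leq3h\sqrt{\beta/k}\leq\rho/\log^2n.
\]

(b) Consider the function
\[
 F(L)=\Psi(L-M)-\ip RL+\frac\beta2\|L-T(L)\|_F^2+2K\|R\|_*+k.
\]
Its gradient is $G$. This is $(1+\beta)$-Lipschitz in the Frobenius norm, by
Lemma~\ref{lem_shrink}(a) and because $T$ is a projection onto a convex set.
Using $L=Z+H$ and $\|R\|_F^2\leq2K\|R\|_*$, we get
\[
 |\ip RL|\leq K\|R\|_*+\tfrac12\|R\|_F^2+\tfrac12\|H\|_F^2
 \leq2K\|R\|_*+\tfrac12\|H\|_F^2.
\]
Lemma~\ref{lem_shrink}(a) also gives
\begin{align*}
 0\leq\Psi(L-M)&\leq\ip{Z-M}X+\ip H{X'}+\ip H{X-X'}\\
 &\leq2K\|X\|_*+2K\|H\|_*+\|H\|_F^2.
\end{align*}
Together these show that
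\begin{equation}\label{eq_F}
 k\leq F(L)\leq4Kh.
\end{equation}

If the algorithm does not stop, then $\ip{L-J(s)}G\geq\tau\rho/2$. The left-hand
side is at most $4\beta\nu^2$ by \eqref{eq_bounds}. So $\bar\mu\leq1/2$, and the
next iterate $L^+$ is again a convex combination of smoothed Jacobians. Since
$\|J(s)-L\|_F\leq2\nu$,
\[
 F(L^+)\leq F(L)-\frac{\mu\tau\rho}2+4\beta\nu^2\mu^2
 \leq F(L)-\frac{\tau^2\rho^2}{100\beta\nu^2}\leq F(L)-aF(L)^2,
\]
where $a=\tau^2/(1600K^2\beta\nu^2)$ and the last step uses \eqref{eq_F}. Thus
$1/F$ increases by at least $a$ at every update, and never exceeds $1/k$. The
number of updates is therefore at most
\begin{equation}\label{eq_count}
 \frac{1600K^2\beta}{\tau^2}\cdot\frac{\nu^2}{k}\leq B^{\bigO(1)}\nu.
\end{equation}

(c) At termination $\ip{L-J(s)}G\leq\tau\rho$. Adding the inequality of
line~\ref{ln_point} gives $\ip{L-A}G\leq5\tau\rho/2\leq5\tau h$. By \eqref{eq_H},
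\begin{equation}\label{eq_VI}
 \ip{L-A}{X-R}\leq5\tau h-\beta\eta.
\end{equation}
We pass from $L$ to $Z$ through the identity
\begin{align*}
 \ip{Z-A}{X'-R}={}&\ip{L-A}{X-R}-\ip H{X-X'}\\
 &-\ip H{X'-R}+\ip{Z-A}{X'-X}.
\end{align*}
Here $\ip H{X-X'}\geq0$, because $S$ is the gradient of a convex function. Let
$M'=M+X'$ be the output. Then $\|M'\|\leq K$ and $X'-R=M'-N$, so the third term
is at most $2K\eta$. Lemma~\ref{lem_shrink}(c) gives $\|X-X'\|_*\leq\eta/w$, so
the fourth term is at most $2K\eta/w$. We now insert \eqref{eq_VI} and use
$\|X\|_*\leq\|X'\|_*+\eta/w$ in the definition of $h$. The total coefficient of
$\eta$ is
\[
 5\tau/w+2K+2K/w-(1-5\tau)\beta\leq5K/w-\beta/2=0.
\]
Therefore
\begin{equation}\label{eq_VI2}
 \ip{Z-A}{X'-R}\leq5\tau\big(\|X'\|_*+\|R\|_*+k\big).
\end{equation}

Finally, $M'-A=(Z-A)-C(Z-M)$ and $\|C(Z-M)\|\leq\lambda$. Convexity,
\eqref{eq_VI2} and Lemma~\ref{lem_shrink}(b) give
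\begin{align*}
 \tfrac12\|M'-A\|_F^2-\tfrac12\|N-A\|_F^2&\leq\ip{M'-A}{X'-R}\\
 &\leq-(\lambda-6\tau)\|X'\|_*+(\lambda+5\tau)\|R\|_*+5\tau k+1.
\end{align*}
We have $\lambda+5\tau=\gamma$, $\lambda-6\tau=\gamma-11\tau$ and
$5\tau k+1\leq k/4$. Adding the inequality of Definition~\ref{def_imp} for $N$
proves (c).
\end{proof}

\begin{remark}
The exponent $3/2$ comes from \eqref{eq_count}. Up to factors $B^{\bigO(1)}$, a
batch holds $k$ corrections and a compressed model holds $\nu^2/k$ points. The
two counts balance at $k\approx\nu$.
\end{remark}

\subsection{Global Convergence of CM-GN}

\begin{lemma}\label{lem_corr}
A correction that does not end the stage is a $(1/50,1/2500)$-improvement.
Also, $T(N)$ is a $(1/50,0)$-improvement of any matrix $N$.
\end{lemma}
\begin{proof}
If $|\theta|\geq1/3$, then $\|\phi(v/\theta)\|>1/4$, so
$\|Av-\theta b\|\geq(1/4-\delta)/3$. If $|\theta|<1/3$, then
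$\|Av-\theta b\|\geq\|v\|-|\theta|\geq(\sqrt8-1)/3$. Now
\[
 (A-N)v=(Av-\theta b)-(Nv+\theta\phi(0))+\theta\psi(0),
\]
so in both cases $\|(A-N)v\|\geq1/12-3\tau$. By \eqref{eq_phi},
$\|e-(A-N)v\|\leq2\tau$. Hence $e\neq0$ and $\ip u{(A-N)v}\geq1/12-7\tau$.

In Algorithm~\ref{alg_main} we will always have $\|A-N\|\leq\nu\leq\sqrt n$, so
this inner product is still at least $1/20$ after rounding. With $\alpha=1/50$,
\[
 \tfrac12\|N+\alpha uv^\top-A\|_F^2+\frac\alpha{50}-\tfrac12\|N-A\|_F^2
 \leq-\frac\alpha{20}+\frac{\alpha^2}2+\frac\alpha{50}=-\frac1{2500}.
\]
For the second claim put $H=N-T(N)$. By \eqref{eq_H},
\[
 \tfrac12\|T(N)-A\|_F^2=\tfrac12\|N-A\|_F^2-\ip{N-A}H+\tfrac12\|H\|_F^2
 \leq\tfrac12\|N-A\|_F^2-\|H\|_*.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem_stage}
The call $\textsc{Improve}_d(T(J(0)))$ ends with success, after at most $B^d$
batches of corrections and $2B^d$ compressions. Every compression satisfies the
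hypotheses of Lemma~\ref{lem_comp}, and every model has depth at most $d$.
\end{lemma}
\begin{proof}
Put $\gamma_j=1/50-11\tau Bj$ and $g_j=k(B^j+1)/2$. By \eqref{eq_par1},
$\gamma_j\geq1/100$ for $j\leq d$. Let $\|M\|\leq K$ and $\|M-A\|_F\leq\nu$. We
show by induction on $j\leq d$ that $\textsc{Improve}_j(M)$ either ends with
success or returns a $(\gamma_j,g_j)$-improvement of $M$ of norm at most $K$.
For $j=0$ this follows from Lemma~\ref{lem_corr}.

For $j\geq1$, suppose the stage does not end. We claim that $M_i$ is a
\[
 \big(\gamma_{j-1}-11\tau i,\ i(g_{j-1}-k/4)\big)\text{-improvement of }M.
\]
This is trivial for $i=0$. If it holds for $i-1$, then
$\|M_{i-1}-A\|_F\leq\nu$, so $N$ is a $(\gamma_{j-1},g_{j-1})$-improvement of
$M_{i-1}$. Composing the two improvements and applying Lemma~\ref{lem_comp}
proves the claim for $i$. Taking $i=B$ completes the induction, because
$B(g_{j-1}-k/4)=kB^j/2+kB/4\geq g_j$.

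The matrix $T(J(0))$ is within Frobenius distance $\nu$ of $A$, so no
improvement of it has $g>\nu^2/2$. But $g_d>n/2\geq\nu^2/2$. The outermost call
therefore cannot return, and it must end with success.

The counts follow from the shape of the recursion. The argument of
$\textsc{Improve}_j$ has depth at most $d-j$. For $j\geq1$, the models created
by its own compressions have depth at most $d-j+1$.
\end{proof}

\subsection{Worst-Case Complexity}
The following lemma is proved in Section~\ref{sec_impl}.

\begin{lemma}\label{lem_cost}
A stage can be implemented with at most $n^{\bigO(1)}$ evaluations of $\phi$ and
$B^{\bigO(1)}n\nu$ bits of storage, so that it succeeds with probability at
least $1/2$.
\end{lemma}

\begin{theorem}\label{thm_main}
There are absolute constants $c,c'>0$ with the following property. Suppose
Assumption~\ref{ass} holds with $\sigma\leq c/(B\log n)$, where
$B=\lceil\kappa+\log n\rceil$. Then CM-GN almost surely returns a point $x$ with
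\[
 \|x-x^*\|\leq\|A(x-x^*)\|\leq\epsilon.
\]
Its expected number of evaluations is at most $n^{c'}\log(1/\epsilon)$. Its
storage never exceeds
\[
 B^{c'}\big(n+\sigma n^{3/2}\big)+c'n\log(1/\epsilon)\quad\text{bits}.
\]
\end{theorem}
\begin{proof}
Start from $x_c=0$ and $\Delta=1$, and run $\lceil\log_2(1/\epsilon)\rceil$
stages. Restart a stage with fresh randomness if it fails or is about to exceed
either bound of Lemma~\ref{lem_cost}. The expected number of attempts per stage
is at most two. Success is certified by one evaluation, so the final point is
always correct. The centre needs $\bigO(\log n+\log(1/\epsilon))$ bits per
coordinate, and $\nu\leq2+6\sigma\sqrt n$. This proves the theorem for large $n$.

If $n$ is below an absolute constant, then so is $\kappa$. In this case we make
corrections from $N=0$, at a sufficiently fine constant precision and without
compression. By the proof of Lemma~\ref{lem_corr}, a stage succeeds after at
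most $1250\kappa^2n+1$ corrections, using constant storage.
\end{proof}

\begin{remark}
Let $\kappa$ be bounded, and suppose the errors satisfy the absolute bound
$\|r(x)-A(x-x^*)\|\leq\zeta$, with $0<\zeta\leq\sigma/2$ and $\sigma=c/(B\log n)$.
Taking $\epsilon=\zeta/\sigma$, CM-GN reaches accuracy $\bigO(\zeta\log^2n)$ with
$\widetilde{\bigO}(n^{3/2})+\bigO(n\log(1/\zeta))$ bits. No method can guarantee
accuracy better than order $\zeta$, since a constant error cannot be
distinguished from a shift of $x^*$.
\end{remark}

Starting from $J(0)$, Lemma~\ref{lem_corr} allows at most $1250\nu^2$
unsuccessful corrections. The next result shows that almost this many
sequential steps are needed by every method with polynomially many evaluations.
So the low storage of CM-GN could not have been obtained by taking few steps.

\begin{proposition}\label{prop_rounds}
There is an absolute constant $c''>0$ such that the following holds for
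$0<\sigma\leq1$ and $p\geq1$. Consider a randomized method with unlimited storage
that makes $p$ evaluations in parallel per round, and uses fewer than
$\lfloor c''\sigma^2n/\log(np)\rfloor$ rounds. Then there is a $C^\infty$
function satisfying Assumption~\ref{ass} with $\kappa=1$ and $\epsilon=1/2$, for
which its output is within $1/2$ of $x^*$ with probability at most $1/2$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app_rounds}.
\end{proof}

\section{Implementation}\label{sec_impl}
We now prove Lemma~\ref{lem_cost}. The main issue is that models are nested to
depth $d$, so we cannot afford a factor of $n$ per level. This is why
Algorithm~\ref{alg_comp} clips $L$ and uses a smooth threshold.

\subsection{Products with Stored Models}
A \emph{basic product} is an approximation, with a prescribed error
$n^{-\bigO(1)}$, to $J(s)y$ or $J(s)^\top y$ for $\|s\|,\|y\|\leq2$. By
\eqref{eq_J}, these vectors are the means of
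\[
 \sqrt n\,\ip zy\,\phi(s+z/\sqrt n)\qquad\text{and}\qquad
 \sqrt n\,\ip{\phi(s+z/\sqrt n)}y\,z,
\]
whose second moments are $n^{\bigO(1)}$. By Chebyshev's inequality, polynomially
many samples give any prescribed inverse-polynomial error and failure
probability. A sample point has norm greater than $4$ with probability at most
$e^{-n/2}$, and we count this as a failure. Only $s$, $y$, a rounded copy of $z$
and a running sum are kept, each with $\bigO(\log n)$ bits per coordinate.

Call a matrix \emph{accessible} if its norm is $n^{\bigO(1)}$ and, for every
fixed $a$, both it and its transpose can be applied to any vector of norm at
most $2$ with error $n^{-a}$, using $n^{\bigO(1)}$ basic products and
$B^{\bigO(1)}n$ bits of workspace. The implied constants may depend on $a$.
Stored convex combinations of smoothed Jacobians, and stored sums of
corrections, are accessible. So are sums and products of a fixed number of
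accessible matrices.

\begin{lemma}\label{lem_access}
(a) If $D$ is accessible, then so are $T(D)$, $S_\lambda(D)$, $|D|$ and
$|D|^{1/2}$. (b) Every model created by Algorithm~\ref{alg_main} is accessible,
with constants independent of its depth.
\end{lemma}
\begin{proof}
Let $\widehat D=\left[\begin{smallmatrix}0&D\\D^\top&0\end{smallmatrix}\right]$.
For odd $f$, the upper right block of $f(\widehat D)$ is $f(D)$. For even $f$,
its lower right block is $f(|D|)$.

Suppose $\|D\|\leq\varrho$ with $\varrho\geq1$. Let $P$ be a polynomial of degree
$q$ bounded by $\Lambda$ on $[-\varrho,\varrho]$. Its Chebyshev coefficients are
at most $2\Lambda$ in modulus. We evaluate $P(\widehat D)y$ using the recurrence
$y_{i+1}=2\widehat Dy_i/\varrho-y_{i-1}$, which needs $\bigO(q)$ products and
$\bigO(1)$ vectors. Errors propagate through Chebyshev polynomials of the second
kind, and that of degree $i$ is bounded by $i+1$ on $[-1,1]$. So if each step has
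error $\bigO(\zeta)$, with $q^2\zeta$ small, then the $y_i$ stay bounded and
\begin{equation}\label{eq_err}
 \text{the error in }P(\widehat D)y\text{ is }\bigO(\Lambda q^3\zeta).
\end{equation}

(a) The four scalar functions are Lipschitz or $1/2$-H\"older continuous with
constant $1$. By Jackson's theorem, polynomials of degree $n^{\bigO(1)}$
approximate them to any fixed inverse-polynomial error on an interval of length
$n^{\bigO(1)}$. Now apply \eqref{eq_err}.

(b) Models of depth $0$ are accessible by (a). In \eqref{eq_model} we have
$\|Z-M\|\leq2K$. As a Gaussian convolution, $C_\lambda$ is entire, with
$|C_\lambda(t+\mathrm iy)|\leq\lambda e^{y^2/(2w^2)}$. It is thus bounded by $1$
inside the ellipse with foci $\pm2K$ and semi-minor axis $w$. By Bernstein's
theorem \cite[Theorem 8.2]{Tref}, its Chebyshev truncation of degree $q$ has
error at most
\[
 (4K/w)\big(1+w/(2K)\big)^{-q}
\]
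on $[-2K,2K]$. Some $q=B^{\bigO(1)}$ makes this smaller than $e^{-\log^2n}$.

By \eqref{eq_err}, a product with \eqref{eq_model} to error
$\zeta=n^{-\bigO(1)}$ then reduces to $\bigO(q)$ products with $Z$, $M$ and their
transposes, each to error $\zeta/q^{\bigO(1)}$. We unroll this through at most
$d$ levels. Since
\[
 q^{\bigO(d)}=(B^d)^{\bigO(1)}=n^{\bigO(1)},
\]
we need polynomially many products with models of depth $0$, and every required
error is inverse-polynomial. The recursion holds $\bigO(d)$ vectors.
\end{proof}

\subsection{Other Implementation Details}\label{sec_other}
\begin{proof}[Proof of Lemma~\ref{lem_cost}]
Every matrix in Algorithms~\ref{alg_main} and~\ref{alg_comp} is obtained from
models, stored convex combinations and stored corrections by a bounded number
of the above operations. So all of them are accessible. Traces are found by
applying a matrix to the coordinate vectors in turn. This gives inner products,
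Frobenius norms and nuclear norms $\|D\|_*=\operatorname{tr}|D|$ to any fixed
inverse-polynomial error. We can therefore choose $\rho$ and perform the
stopping test.

For line~\ref{ln_point}, draw $n\lceil16\nu/\tau\rceil$ points
$(|G|/\rho)^{1/2}z$ one after another, each computed to inverse-polynomial error.
Among those of norm at most $2$, keep the one with the smallest computed value of
$\ip{J(s)}G$. By Lemmas~\ref{lem_sample} and~\ref{lem_comp}(a), with probability
at least $1-e^{-n}$ some exact sample has $\|s\|\leq3/2$ and
$\ip{J(s)-A}G\leq5\tau\rho/4$. The term $\ip AG$ is the same for all candidates.
By the Lipschitz bound of Lemma~\ref{lem_J}, the approximation errors can be
kept below $\tau\rho/4$ in total. The retained point then satisfies
line~\ref{ln_point}.

For the first step of a correction, let $W=[N\ \ \phi(0)]$, with
$\|W\|\leq\varrho=n^{\bigO(1)}$, and let $\Pi=(I-W^\top W/\varrho^2)^q$. This
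contraction fixes the kernel of $W$, so one of its columns has norm at least
$(n+1)^{-1/2}$. Also $\|W\Pi\|\leq\varrho/\sqrt q$. For a suitable
$q=n^{\bigO(1)}$, the longest computed column gives $(v,\theta)$ after
normalization.

By Lemmas~\ref{lem_comp}(b) and~\ref{lem_stage}, a stage uses $n^{\bigO(1)}$
basic products. This count does not depend on their sample sizes. We may
therefore choose polynomial sample sizes that make the total failure probability
at most $1/2$.

Each of the at most $d+1$ active calls holds a bounded number of records. A
record consists of $B^{\bigO(1)}\nu$ points and step sizes, or of $5000k$
correction vectors, with $\bigO(\log n)$ bits per number. Together with the
workspace, this is $B^{\bigO(1)}n\nu$ bits.
\end{proof}

\section{Concluding Remarks}\label{sec_end}
For well-conditioned, nearly linear square systems with repeatable errors of
relative size $\bigO(1/\log^2n)$, polynomially many evaluations are compatible
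with storing about $\sqrt n$ vectors. Repeatability enters because $J(s)$ must
denote the same matrix each time it is used. We make no claim for errors that an
adversary may change between calls.

Several questions remain. We do not know whether the exponent $3/2$ can be
lowered, or whether $\sigma$ can be an absolute constant. In our proof the
restriction on $\sigma$ comes from the loss of $11\tau$ in $\gamma$ at each of
$Bd$ successive compressions. We have also made no attempt to reduce the degree
of the evaluation bound, and have performed no numerical tests. A practical
solver based on this representation would need much cheaper products with its
models.

\appendix
\section{Proof of Lemma~\ref{lem_shrink}}\label{app_shrink}
We omit the subscript $\lambda$. The scalar functions $C$ and $S$ are odd, and
$C'(t)=\Pr(|t+w\xi|\leq\lambda)\in[0,1]$. So both are nondecreasing and
$1$-Lipschitz, and both are nonnegative for $t\geq0$. Let $\widehat D$ be as in
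the proof of Lemma~\ref{lem_access}.

(a) Let $f(t)=\int_0^tS$. This function is even and convex, and
$0\leq f(t)\leq tS(t)$. The trace function
$\Psi(D)=\frac12\operatorname{tr}f(\widehat D)$ is then convex, has gradient
$S(D)$, and satisfies the stated bounds. If $(t_i,y_i)$ and $(t_j',y_j')$ are
orthonormal eigensystems of $\widehat D$ and $\widehat D'$, then
\[
 \|S(\widehat D)-S(\widehat D')\|_F^2
 =\sum_{i,j}\big(S(t_i)-S(t_j')\big)^2\ip{y_i}{y_j'}^2
 \leq\|\widehat D-\widehat D'\|_F^2.
\]

(b) We have $|C-\operatorname{clip}_\lambda|\leq w\leq\tau/2$. Hence
$C(t)\geq\lambda-\tau$ for $t\geq\lambda-\tau/2$. For $0\leq t<\lambda-\tau/2$,
\[
 S(t)\leq\E(w\xi-\tau/2)_+\leq we^{-\tau^2/(8w^2)}\leq1/n.
\]
Singular values in the second range therefore contribute at most $1$ to
$\|S(D)\|_*$. Summing $C(t)S(t)$ over those in the first range proves the claim.

(c) By Fourier inversion, $C'(t)=\int_\R a(y)\cos(ty)\,dy$, where
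\[
 a(y)=\frac{\sin(\lambda y)}{\pi y}e^{-w^2y^2/2},\qquad\int_\R|a|\leq\frac\lambda w.
\]
Thus $C(t)=\int_\R a(y)y^{-1}\sin(ty)\,dy$. Duhamel's formula gives
$\|e^{\mathrm iy\widehat D}-e^{\mathrm iy\widehat D'}\|_*
\leq|y|\,\|\widehat D-\widehat D'\|_*$. It follows that
$\|C(D)-C(D')\|_*\leq(\lambda/w)\|D-D'\|_*$. Since $S(D)=D-C(D)$ and
$1+\lambda/w\leq1/w$, we obtain (c).\qed

\section{Proof of Proposition~\ref{prop_rounds}}\label{app_rounds}
We use the hidden chain technique of \cite{Nem}. Let
$\ell=\lfloor c''\sigma^2n/\log(np)\rfloor$. We may assume $1\leq\ell\leq n/2$.
Choose $v_1,\ldots,v_\ell$ uniformly among orthonormal families, and put
$v_{\ell+1}=v_1$. Let $Av_j=v_{j+1}$, let $A$ be the identity on the orthogonal
complement, and let $x^*=v_\ell$.

Put $t=\sigma/(8\sqrt\ell)$. Take a smooth $\chi$ that vanishes on $[-t,t]$ and
satisfies $|\chi(a)-a|\leq2t$ for all $a$. Take a fixed smooth $\omega$ that
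equals $1$ for $\|x\|\leq7$ and $0$ for $\|x\|\geq8$. Define
\[
 r(x)=\omega(x)\Big(x-v_1+\sum_{j=1}^{\ell}\chi(\ip{v_j}x)(v_{j+1}-v_j)\Big).
\]
For $\|x\|\leq7$ we have
$\|r(x)-A(x-x^*)\|\leq\|A-I\|\cdot2t\sqrt\ell\leq\sigma/2$, so
Assumption~\ref{ass} holds.

Fix the method's random choices. Pad it to $\ell-1$ rounds, and regard its output
as a query in round $\ell$. Consider an auxiliary run that answers round $i$
using only the terms $j<i$ of the sum. Its queries in round $i$ depend only on
$v_1,\ldots,v_{i-1}$. For such a query $x$ with $\|x\|\leq8$, and for $j\geq i$,
concentration on the sphere gives
\[
 \Pr\big(|\ip{v_j}x|>t\big)\leq2e^{-t^2n/256}.
\]
There are at most $p\ell^2$ such pairs. For small $c''$, the probability that any
of these events occurs is at most $1/2$.

If none occurs, the auxiliary and true runs coincide. The output $x$ then has
$\|x\|>8$ or $|\ip x{x^*}|\leq t\leq1/8$, and in either case $\|x-x^*\|>1/2$.
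Averaging over the method's random choices gives one family
$v_1,\ldots,v_\ell$ with the stated property.\qed
\end{document}
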